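\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\def\Tr{\operatorname{Tr}}
\def\PPT{\operatorname{PPT}}
\def\LOCC{\operatorname{LOCC}}
\def\T{\operatorname{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Direct proofs of two strong converse bounds for bipartite quantum interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"auml, Das, and Wilde gave two strong converse bounds for a finite-dimensional bipartite quantum channel. Its bidirectional max-Rains information limits entanglement generation assisted by positive-partial-transpose-preserving channels, and its bidirectional max-relative entropy of entanglement limits secret key agreement assisted by local operations and classical communication. We give short, self-contained proofs of both bounds, for adaptive protocols and every finite number of channel uses. The first bound follows by partially transposing the whole protocol, expanding a product, and dropping signs. No entanglement measure of a state, divergence, or diamond norm enters this argument. For the second bound, we test the output against the support of the target private state, which removes the need for the structure theorem for private states and its twisting unitaries.
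\end{abstract}

\maketitle

\textit{Introduction}---Two parties whose systems are coupled by a noisy gate or a common bath can use the coupling to create entanglement or secret key. The coupling is modeled by a bidirectional quantum channel, with one input and one output for each party \cite{BHLS03}. Its capacities are hard to bound because the parties may keep arbitrarily large quantum memories and adapt each input to what has happened so far.

B\"auml, Das, and Wilde \cite{BDW18,DBW17} obtained two bounds that depend on a single use of the channel, extending point-to-point results \cite{WFD17,BW18,CM17}. The first is a semidefinite program (SDP) that limits entanglement generation assisted by positive-partial-transpose-preserving (PPT-preserving) channels. The second limits key agreement assisted by local operations and classical communication (LOCC).

Their proof of the first bound follows Berta and Wilde \cite{BW18}. It writes the max-Rains relative entropy of a state as a second SDP and combines feasible points of the two programs into an amortization inequality. It then sums this inequality over the rounds, using monotonicity under the assisting channels, and converts the result into a fidelity bound. Later treatments \cite{BDWW19,FF21} identify the channel SDP with a divergence from a set of maps constrained in diamond norm, and then use composition rules for that divergence. Regula and Takagi \cite{RT21} avoid amortization by dominating the channel by a free one throughout the protocol, and they point out the application to bidirectional channels. Related converses are now known even without a definite causal order \cite{HW26}.

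The proof of the second bound in \cite{BDW18,DBW17} uses an amortization inequality based on \cite{CM17}. It also uses the theorem that every private state is a twisted maximally entangled state \cite{HHHO05,HHHO09}, and the privacy test built from the twisting unitary \cite{WTB17}.

In this paper, we derive both bounds from the definitions. The first becomes the four-step chain \eqref{eq:chain}, which works with the SDP exactly as it is given and quotes only Choi's criterion for complete positivity. The second needs only the Schmidt decomposition and the Cauchy--Schwarz inequality, once the privacy test is replaced by a support projector.

The bounds themselves are not new, and the individual moves have precedents. Passing a transposition through a protocol goes back to Rains \cite{Rai99} and to Holevo and Werner \cite{HW01}, and for two-way protocols to M\"uller-Hermes, Reeb, and Wolf \cite{MRW16}. Substituting a dominating map is the method of \cite{RT21}. Signed expansions are familiar from quasiprobability simulation \cite{PWB15}, and the feasible point built in \cite{BW18} amounts to sorting our terms by sign, one round at a time. Vectors in the support of a private state were used by Horodecki and Augusiak \cite{HA06}, who obtained their form from the structure theorem. Our contribution is to show that these elementary moves suffice, so that the intermediate theory can be left out.

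\textit{Quantum and Private Capacities}---All systems are finite dimensional, logarithms are to base two, and identity maps are suppressed. The fidelity is $F(\rho,\sigma):=\Vert\sqrt{\rho}\sqrt{\sigma}\Vert_1^2$. A bidirectional channel $\cN_{A'B'\to AB}$ is a completely positive (CP), trace-preserving map, where Alice holds $A',A$ and Bob holds $B',B$.

Let $L_A\simeq A'$ and $L_B\simeq B'$. The Choi operator of a linear map $\cE_{A'B'\to AB}$ is
\begin{equation}\label{eq:choi}
J^{\cE}:=\sum_{u}u_{L_AL_B}\otimes\cE(u_{A'B'}),
\end{equation}
where $u$ runs over the matrix units $|ij\rangle\langle i'j'|$. The correspondence $\cE\mapsto J^{\cE}$ is a linear bijection, and $\cE$ is CP if and only if $J^{\cE}\geq0$ \cite{Choi75}.

We write $\T$ for the transposition, in fixed bases, of all of Bob's systems (including $L_B$ and any memory), and set
\begin{equation}
\widetilde{\cE}:=\T\circ\,\cE\circ\T .
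\end{equation}
On a memory that $\cE$ does not touch, the two transpositions cancel. Since $\T$ permutes the matrix units, \eqref{eq:choi} gives $J^{\widetilde{\cE}}=\T(J^{\cE})$. A channel $\cP$ is \emph{PPT-preserving} if $\widetilde{\cP}$ is also a channel.

The two quantities of \cite{BDW18} are as follows. The \emph{bidirectional max-Rains information} $R^{2\to2}_{\max}(\cN)$ is the logarithm of the value of the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{minimize}\quad&\Vert\Tr_{AB}(V+Y)\Vert_\infty\\
\text{subject to}\quad&V,Y\geq0,\quad \T(V-Y)\geq J^{\cN},
\end{aligned}
\end{equation}
with $V,Y$ acting on $L_AABL_B$. The \emph{bidirectional max-relative entropy of entanglement} is
\begin{equation}\label{eq:emax}
E^{2\to2}_{\max}(\cN):=\sup_{\psi,\varphi}\,\inf_{\lambda,\sigma}
\{\log\lambda:\cN(\psi\otimes\varphi)\leq\lambda\sigma\},
\end{equation}
where $\psi_{L_AA'}$ and $\varphi_{B'L_B}$ are pure states and $\sigma$ is a separable state of $L_AA\!:\!BL_B$.

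A protocol with $n$ channel uses consists of bipartite channels $\cP_0,\ldots,\cP_n$, which also act on local memories of arbitrary finite size. The channel $\cP_0$ has trivial input and prepares the initial state. If a linear map $\cE_{A'B'\to AB}$ is placed in each of the $n$ slots, the output is
\begin{equation}\label{eq:protocol}
\omega[\cE]:=(\cP_n\circ\cE\circ\cP_{n-1}\circ\cdots\circ\cP_1\circ\cE\circ\cP_0)(1).
\end{equation}
In a \emph{PPT-assisted $(n,M,\varepsilon)$ protocol}, the $\cP_i$ are PPT-preserving and $\Tr(\Phi\,\omega[\cN])\geq1-\varepsilon$, where $\Phi:=\frac1M\sum_{i,j=1}^M|ii\rangle\langle jj|$. In an \emph{LOCC-assisted $(n,K,\varepsilon)$ protocol}, the $\cP_i$ are LOCC and $F(\omega[\cN],\gamma)\geq1-\varepsilon$ for some private state $\gamma$ with $K$ key values.

Here a private state is a state of key systems $K_A,K_B$ and shield systems $S_A,S_B$ whose measured keys are equal, uniform, and independent of a purifying system $E$ \cite{HHHO05,HHHO09}. Explicitly, let $P_k:=|k\rangle\langle k|_{K_A}\otimes I_{S_A}$ and $Q_l:=|l\rangle\langle l|_{K_B}\otimes I_{S_B}$ for $1\leq k,l\leq K$. Then a purification $|\gamma\rangle$ must satisfy
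\begin{equation}\label{eq:private}
\Tr_{K_AS_AK_BS_B}\big((P_k\otimes Q_l)|\gamma\rangle\langle\gamma|\big)
=\frac{\delta_{kl}}{K}\,\gamma_E .
\end{equation}

The capacities $Q^{2\to2}_{\PPT}(\cN)$ and $P^{2\to2}_{\LOCC}(\cN)$ are the suprema of the rates $\frac1n\log M$ and $\frac1n\log K$ attainable with $\varepsilon\to0$ as $n\to\infty$. A number is a \emph{strong converse bound} if every larger rate forces $\varepsilon\to1$.

\textit{Bound on the Quantum Capacity}---We begin with Theorem~1 of \cite{BDW18}, in its finite-$n$ form.

\begin{theorem}\label{thm:quantum}
For a finite-dimensional bidirectional channel $\cN$, every PPT-assisted $(n,M,\varepsilon)$ protocol satisfies
\begin{equation}\label{eq:quantum}
(1-\varepsilon)M\leq2^{nR^{2\to2}_{\max}(\cN)}.
\end{equation}
Hence $Q^{2\to2}_{\PPT}(\cN)\leq R^{2\to2}_{\max}(\cN)$, and this is a strong converse bound.
\end{theorem}

To prove it, take $V,Y$ feasible in \eqref{eq:sdp}, with objective value $g$, and let $\cV,\cY$ be the CP maps with these Choi operators. Let $\widetilde\omega[\,\cdot\,]$ denote \eqref{eq:protocol} with each $\cP_i$ replaced by the channel $\widetilde{\cP}_i$, and let $S:=\sum_{i,j}|ij\rangle\langle ji|=M\T(\Phi)$ be the swap operator. We claim that
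\begin{equation}\label{eq:chain}
\begin{aligned}
M\Tr\big(\Phi\,\omega[\cN]\big)
&\overset{\text{(a)}}{\leq}M\Tr\big(\Phi\,\omega[\widetilde{\cV}-\widetilde{\cY}]\big)\\
&\overset{\text{(b)}}{=}\Tr\big(S\,\widetilde\omega[\cV-\cY]\big)\\
&\overset{\text{(c)}}{\leq}\Tr\widetilde\omega[\cV+\cY]
\overset{\text{(d)}}{\leq}g^n .
\end{aligned}
\end{equation}

(a) The last constraint in \eqref{eq:sdp} says that $\widetilde{\cV}-\widetilde{\cY}=\cN+\cF$ with $\cF$ CP. Multiplying out $\omega[\cN+\cF]$ gives $\omega[\cN]$ plus other compositions of CP maps applied to $1$. These are all positive semidefinite.

(b) Adjacent transpositions cancel in \eqref{eq:protocol}, so $\omega[\widetilde{\cE}]=\T(\widetilde\omega[\cE])$ for every $\cE$. Under the trace, the remaining $\T$ moves onto $\Phi$.

(c) Multiplying out $\widetilde\omega[\cV+\cY]$ gives $2^n$ positive semidefinite terms. Multiplying out $\widetilde\omega[\cV-\cY]$ gives the same terms with signs, and $\pm S\leq I$.

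(d) Each $\widetilde{\cP}_i$ preserves positivity and trace. The CP map $\cV+\cY$ multiplies the trace of any $X\geq0$ by at most $g$, since by \eqref{eq:choi}
\[
\Tr\big((\cV+\cY)(X)\big)=\Tr\big(X_{A'B'}^{t}\Tr_{AB}(V+Y)\big)\leq g\Tr X .
\]
Here $X^t_{A'B'}\geq0$ is the full transpose of the marginal of $X$ on $A'B'\simeq L_AL_B$.

Minimizing over $V,Y$ in \eqref{eq:chain} gives \eqref{eq:quantum}. If the rate is at least $R^{2\to2}_{\max}(\cN)+\delta$ with $\delta>0$, then $1-\varepsilon\leq2^{-n\delta}$. This proves Theorem~\ref{thm:quantum}.\hfill$\square$

A standard example shows why the signs in step (c) matter. Dominating $\cN$ by a multiple of a PPT-preserving channel yields only feasible points with $Y=0$. Let $\cN$ have trivial inputs and prepare the antisymmetric state $\alpha=(I-S)/(d^2-d)$ of two $d$-level systems. The positive and negative parts of $\T(\alpha)$ are feasible, with $g=1+2/d$. By contrast, $Y=0$ forces
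\[
g=\Tr V\geq\Tr\big((I-S)\T(V)\big)\geq\Tr\big((I-S)\alpha\big)=2,
\]
because $\T(S)\geq0$. Without signs, the bound would thus stay at one ebit or more, whereas the bound of Theorem~\ref{thm:quantum} tends to zero as $d$ grows.

\textit{Bound on the Private Capacity}---We turn to Theorem~2 of \cite{BDW18}, again for every $n$.

\begin{theorem}\label{thm:private}
For a finite-dimensional bidirectional channel $\cN$, every LOCC-assisted $(n,K,\varepsilon)$ protocol satisfies
\begin{equation}\label{eq:key}
(1-\varepsilon)K\leq2^{nE^{2\to2}_{\max}(\cN)}.
\end{equation}
Hence $P^{2\to2}_{\LOCC}(\cN)\leq E^{2\to2}_{\max}(\cN)$, and this is a strong converse bound.
\end{theorem}

The proof starts with the usual robustness argument of resource theories (cf.\ \cite{TR19,RT21}), written as an operator inequality. Fix $\lambda>2^{E^{2\to2}_{\max}(\cN)}$. For every separable state $\sigma$ of the inputs and memories, there is a separable state $\sigma'$ with
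\begin{equation}\label{eq:step}
\cN(\sigma)\leq\lambda\sigma' .
\end{equation}
Indeed, this holds for the pure product states in \eqref{eq:emax}. By the Schmidt decomposition, a pure product state with memories of any size arises from one of these by local channels on $L_A$ and $L_B$. Such channels commute with $\cN$ and preserve both operator order and separability. Taking mixtures gives \eqref{eq:step}.

The initial state is separable, and LOCC channels also preserve order and separability. Applying \eqref{eq:step} at each of the $n$ slots therefore gives
\begin{equation}\label{eq:dominate}
\omega:=\omega[\cN]\leq\lambda^n\sigma
\end{equation}
for some separable state $\sigma$.

Now let $\Pi$ be the projector onto the support of $\gamma$. Every vector $v$ in this support equals $(I\otimes\langle e|_E)|\gamma\rangle$ for some vector $e$. Sandwiching \eqref{eq:private} between $\langle e|$ and $|e\rangle$ yields
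\begin{equation}\label{eq:flat}
\Vert(P_k\otimes Q_l)v\Vert^2=\frac{\delta_{kl}}{K}\Vert v\Vert^2 .
\end{equation}
In words, Eve can steer Alice and Bob to any vector in the support, so each such vector must carry equal and uniform keys. Take $v=\Pi(a\otimes b)$, where $a$ and $b$ are unit vectors of $K_AS_A$ and $K_BS_B$. By \eqref{eq:flat} and two uses of the Cauchy--Schwarz inequality, as in the corresponding estimate of \cite{HHHO09,WTB17},
\begin{align*}
\Vert v\Vert^2=\langle v,a\otimes b\rangle
&=\sum_k\big\langle(P_k\otimes Q_k)v,\;P_ka\otimes Q_kb\big\rangle\\
&\leq\frac{\Vert v\Vert}{\sqrt K}\sum_k\Vert P_ka\Vert\,\Vert Q_kb\Vert
\leq\frac{\Vert v\Vert}{\sqrt K}.
\end{align*}
Thus $\Vert\Pi(a\otimes b)\Vert^2\leq1/K$, and so $\Tr(\Pi\sigma)\leq1/K$ for every separable state $\sigma$.

Finally, we use $\sqrt\gamma=\Pi\sqrt\gamma$, the Cauchy--Schwarz inequality $\Vert XZ\Vert_1\leq\Vert X\Vert_2\Vert Z\Vert_2$, and \eqref{eq:dominate} to get
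\begin{equation}
1-\varepsilon\leq\Vert\sqrt\omega\,\Pi\sqrt\gamma\Vert_1^2
\leq\Tr(\Pi\omega)\leq\frac{\lambda^n}{K}.
\end{equation}
Letting $\lambda$ decrease to $2^{E^{2\to2}_{\max}(\cN)}$ gives \eqref{eq:key}. The strong converse follows as before, which proves Theorem~\ref{thm:private}.\hfill$\square$

Theorem~\ref{thm:private} uses the bipartite error criterion of \cite{BDW18}. One can instead give Eve the full environment of every channel use and a copy of each of the finitely many public messages. One then asks that the state of $K_AK_BE$ have fidelity at least $1-\varepsilon$ with an ideal state $\frac1K\sum_k|kk\rangle\langle kk|\otimes\tau_E$. The standard purification argument \cite{HHHO09,WTB17} extends \eqref{eq:key} to this setting, and it too can be run without twisting unitaries.

To see this, let Alice and Bob perform each local step isometrically, keeping all ancillas and a copy of each measurement outcome in their shields. The global state is then pure, and its marginal on $K_AK_BE$ is unchanged. Eve's copies dephase the messages, so tracing out $E$ leaves the output of an LOCC-assisted protocol. By Uhlmann's theorem \cite{U76}, the ideal state has a purification $|\gamma\rangle$ on the shields, enlarged if necessary, whose squared overlap with the global state is at least $1-\varepsilon$. This vector satisfies \eqref{eq:private}, and tracing out $E$ cannot lower the fidelity. Hence Theorem~\ref{thm:private} applies.

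\textit{Summary and Outlook}---We have reproved the two main theorems of \cite{BDW18} with no loss in the finite-$n$ bounds. The variables of the max-Rains SDP are CP maps that can be run inside the transposed protocol, and its objective bounds how fast they increase the trace. For secret key, the definition of privacy already keeps the support of the target far from every product vector.

The general bound on private reading of isometric memory cells in \cite{BDW18} is a special case of Theorem~\ref{thm:private}, so it inherits the shorter proof. We have not treated the sharper bounds for simulable channels \cite{BDW18} or those based on the geometric R\'enyi divergence \cite{FF21}. It would be interesting to know whether they admit equally elementary derivations.

\end{document}
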